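\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Jay}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Steepest descent in monotone games and a characterization of Euclidean norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hynd constructed flows of mixed strategies whose Ces\`aro means converge to equilibria of monotone games. In these flows the players perform steepest descent for an auxiliary inner product. We show that the inner product cannot be replaced by any other norm: for each non-Euclidean norm, some finite monotone game with five players has a periodic solution whose mean is not a Nash equilibrium. If the unit sphere is smooth and positively curved, this happens for an open set of two-player zero-sum games, and with three actions convergence to equilibrium fails for an open set of initial strategies. For the same smooth norms we settle the case of static mean field games with finitely many actions. Averaged convergence holds with three actions, and with four or more it fails for some strictly monotone game. We also give an explicit $3\times3$ counterexample for the total variation norm.
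\end{abstract}

\section{Introduction}
Consider $N$ players who each have $m$ actions. A mixed strategy is a point of the simplex
$$
\Delta_m=\Big\{x\in\R^m: x_i\ge0,\ \sum_{i=1}^m x_i=1\Big\},
$$
and the directions in which it can move form the space
$$
V=\Big\{v\in\R^m:\sum_{i=1}^m v_i=0\Big\}.
$$
By a {\it game} we mean a list of expected costs $F_1,\dots,F_N:\Delta_m^N\to\R$, that is, functions which are affine in each of their $N$ arguments. A {\it Nash equilibrium} is a point $x\in\Delta_m^N$ at which no player $j$ can lower $F_j$ by changing $x_j$ alone. Write $\nabla_jF_j\in V$ for the gradient of $F_j$ in $x_j$. The game is {\it monotone} if
$$
\sum_{j=1}^N\big(\nabla_jF_j(x)-\nabla_jF_j(y)\big)\cdot(x_j-y_j)\ge0\qquad(x,y\in\Delta_m^N).
$$
Two-player zero-sum games are the basic examples.

Hynd \cite{Hynd} approximates equilibria of monotone games by means of the system
\be\label{flow}
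\Jay\dot u_j(t)+\partial_{x_j}F_j(u(t))\ni0\quad\text{for a.e. }t\ge0,\qquad j=1,\dots,N.
\ee
The subdifferential
$$
\partial_{x_j}F_j(x)=\{z\in V:(\nabla_jF_j(x)-z)\cdot(y-x_j)\ge0\text{ for all }y\in\Delta_m\}
$$
accounts for the constraint, and $\Jay$ is the covariance operator of a Gaussian measure. He proves that the {\it Ces\`aro mean}
$$
\bar u(t)=\frac1t\int_0^tu(s)\,ds
$$
converges to a Nash equilibrium. His theorem holds, with weak* convergence, for compact convex strategy sets in the dual of any separable Banach space.

The Gaussian measure is not part of the game. It is introduced to supply an inner product, and the norm that mixed strategies already carry, the total variation norm, plays no role in \eqref{flow}. We ask whether this detour can be avoided.

\subsection{Previous work}
Continuous time approximation in monotone games was studied by Fl\aa m \cite{Flam} in Euclidean space and by Awi, Hynd and Mawi \cite{AHM} in Hilbert space. In \cite{AHM,Hynd}, convergence comes from the ergodic theorem of Baillon and Br\'ezis \cite{BB}. Two limits of that theorem are known. Averaging cannot be omitted \cite[Appendix B]{Hynd}, and in infinite dimensions nonlinear ergodic means need not converge strongly (see \cite{BT} and its references). Both concern the mode of convergence within Hilbert space.

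Steepest descent of a single function in a general norm is the subject of the theory of doubly nonlinear equations \cite{CV,RMS}. Ohta and Sturm \cite{OS} showed that gradient flows in non-Euclidean normed spaces can fail to be contractions. This obstructs the usual proof of the ergodic theorem, but it does not decide whether the conclusion holds. For instance, mirror descent applies a nonlinear map to the position instead of the velocity, and its averages approach the equilibria of a zero-sum game for a wide class of geometries because it has no regret \cite{KM}.

The Hamiltonian system in Section \ref{TwoSect} is a relative of the piecewise affine systems that van Strien and Ostrovski \cite{vS,OvS} derived from fictitious play, and in which they found elliptic islands. We are not aware of an earlier result that determines the norms for which \eqref{flow} converges in the mean.

\subsection{A general setting}
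Hynd's operator $\Jay$ is the derivative of half the square of a Hilbert norm \cite[Remark 2.3]{Hynd}. We therefore let $\|\cdot\|$ be any norm on $V$ and take
$$
\Jay=\partial\big(\tfrac12\|\cdot\|^2\big)
$$
to be its duality map. A {\it solution} is a locally absolutely continuous path $u:[0,\infty)\to\Delta_m^N$ that satisfies \eqref{flow}. For the total variation norm, each player moves probability from her most costly action to her least costly one, at a speed proportional to the difference in cost.

We call the norm {\it Euclidean} if it comes from some inner product. Every inner product on $V$ is induced by a nondegenerate Gaussian covariance on $\R^m$, so the Euclidean norms give exactly the flows of \cite{Hynd}. We call the norm {\it regular} if its unit sphere is $C^\infty$ and has positive curvature. Non-Euclidean norms exist only for $m\ge3$.

\subsection{Main results}
Our first theorem is a converse to \cite[Theorem 1.1]{Hynd}. It requires no smoothness.

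\begin{thm}\label{ThmOne}
For any norm on $V$, the following are equivalent.
\begin{enumerate}
\item[(i)] The norm is Euclidean.
\item[(ii)] In every monotone game, the Ces\`aro mean of every solution of \eqref{flow} converges to a Nash equilibrium.
\item[(iii)] In every monotone game with five players, the mean of every periodic solution of \eqref{flow} is a Nash equilibrium.
\end{enumerate}
\end{thm}

For regular norms two players suffice, and the failure is stable under perturbation.

\begin{thm}\label{ThmTwo}
Suppose the norm is regular and not Euclidean. There is a nonempty open set of $m\times m$ matrices $M$ for which the zero-sum game $F_1=x_1\cdot Mx_2=-F_2$ has a unique Nash equilibrium $x^*$, which is fully mixed, and the following hold.
\begin{enumerate}
\item[(i)] Every neighborhood of $x^*$ contains a periodic solution whose mean is not $x^*$.
\item[(ii)] If $m=3$, every neighborhood of $x^*$ contains a nonempty relatively open set of initial strategies from which the solution is unique and satisfies
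$$
\liminf_{t\to\infty}|\bar u(t)-x^*|>0.
$$
\end{enumerate}
\end{thm}

Hynd's second theorem \cite[Section 4]{Hynd} concerns symmetric and static mean field games. With $m$ actions, a static mean field game is a continuous map $g:\Delta_m\to\R^m$, and $x$ is an equilibrium if $g(x)\cdot(y-x)\ge0$ for all $y\in\Delta_m$. The game is monotone if $(g(x)-g(y))\cdot(x-y)\ge0$, and strictly monotone if this inequality is strict for $x\ne y$. The flow is
\be\label{mfflow}
\big(\Jay\dot u(t)+g(u(t))\big)\cdot(y-u(t))\ge0\quad\text{for a.e. $t\ge0$ and all }y\in\Delta_m.
\ee
Among regular norms, this theorem can be extended in exactly one dimension.

\begin{thm}\label{ThmThree}
Suppose the norm is regular.
\begin{enumerate}
\item[(i)] If $m\ge4$ and the norm is not Euclidean, there is a strictly monotone static mean field game with a periodic solution of \eqref{mfflow} whose mean is not an equilibrium.
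\item[(ii)] If $m=3$, then in every monotone static mean field game the Ces\`aro mean of every solution of \eqref{mfflow} converges to an equilibrium.
\end{enumerate}
\end{thm}

The first two theorems exploit a $1:2$ resonance, which produces orbits that are not symmetric about the equilibrium. The counterexample in the third comes from bending a nonplanar closed curve so that all of its chords lengthen. We do not know whether two players suffice for every norm that is not regular.

Section \ref{PrelimSect} gives two tests for a norm to be Euclidean. They are used in Section \ref{NSect} to prove Theorems \ref{ThmOne} and \ref{ThmTwo}. Section \ref{SymSect} proves Theorem \ref{ThmThree}. The appendix shows by direct computation that two players do suffice for the total variation norm with three actions.

\section{Preliminaries}\label{PrelimSect}
We write $n=m-1=\dim V$ and $o=(1/m,\dots,1/m)$. The norm of the dot product is $|\cdot|$.

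\subsection{The mapping $\Jay$}
For $p\in V$ set
$$
\|p\|_*=\max_{\|v\|\le1}p\cdot v,\qquad T(p)=\tfrac12\|p\|_*^2.
$$
Then $p\in\Jay v$ if and only if $v\in\partial T(p)$. As long as all strategies are fully mixed, \eqref{flow} therefore reads
\be\label{interior}
\dot u_j\in\partial T\big(-\nabla_jF_j(u)\big).
\ee
If $v\in\partial T(p)$, then $p\cdot v=2T(p)$ and $sv\in\partial T(sp)$ for every real $s$. The norm is regular exactly when $T$ is $C^\infty$ with positive definite Hessian on $V\setminus\{0\}$. In that case $\nabla T$ is Lipschitz on $V$.

We use two classical facts. If the norm is not Euclidean, there is a plane $E\subset V$ on which $T$ is not a quadratic form \cite{JvN}. If moreover $n\ge3$, there is a plane which is not the range of a linear projection of norm one in $(V,\|\cdot\|_*)$. The latter is the theorem of Blaschke and Kakutani \cite{Kak}.

\subsection{Two tests for an inner product}
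Let $(r,\theta)$ be polar coordinates on $\R^2$, and put $h_k=r\sin k\theta$ for odd $k\ge1$. At the point $(s,1)$ we have $s=\cot\theta$ and
$$
h_k(s,1)=\frac{\sin k\theta}{\sin\theta}=k-4\sum_{j=1}^{(k-1)/2}\sin^2j\theta.
$$
Since $\int_0^\pi(\sin j\theta/\sin\theta)^2d\theta=\pi j$, it follows that
\be\label{fejer}
|h_k(s,1)-k|\le\frac{C_k}{1+s^2},\qquad\int_\R\big(h_k(s,1)-k\big)\,ds=-\frac\pi2(k^2-1).
\ee

\begin{lem}\label{TestOne}
If the norm is not Euclidean, there are $a_1,a_2\in V$ such that $b=0$ does not minimize
$$
V\ni b\mapsto\int_0^{2\pi}T(a_1\cos t+a_2\cos2t+b)\,dt.
$$
\end{lem}
\begin{proof}
Suppose otherwise. Restrict $T$ to a plane on which it is not quadratic, and identify this plane with $\R^2=\CC$. The restriction is differentiable off countably many lines through the origin. If $a_1,a_2$ is a basis of the plane, the path $a_1\cos t+a_2\cos2t$ meets each such line finitely often in a period. We may thus differentiate under the integral at $b=0$, and each component $h$ of $\nabla T$ satisfies
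$$
\int_0^{2\pi}h(a_1\cos t+a_2\cos2t)\,dt=0.
$$
Write $h=r\psi(\theta)$, where $\psi$ is bounded, real and satisfies $\psi(\theta+\pi)=-\psi(\theta)$. Apply the last identity to the path $e^{i\varphi}z(t)$ with $z(t)=\cos t+i\rho\cos2t$ and $\rho>0$. Taking Fourier coefficients in $\varphi$ gives
$$
\hat\psi(k)\int_0^{2\pi}|z|e^{ik\arg z}\,dt=0.
$$
For odd $k\ge3$, the imaginary part of this integral is
$$
\int_0^{2\pi}h_k(z)\,dt=\rho\int_0^{2\pi}\cos2t\,\Big[h_k\Big(\frac{\cos t}{\rho\cos2t},1\Big)-k\Big]dt.
$$
Substitute $t=\pm\pi/2+\rho\tau$ with $|\rho\tau|\le\pi/2$. By \eqref{fejer} and dominated convergence, the right side is $\rho^2(\pi(k^2-1)+o(1))$ as $\rho\to0$. Hence $\hat\psi(k)=0$ unless $k=\pm1$. So $\nabla T$ is linear on the plane, a contradiction.
\end{proof}

\begin{lem}\label{TestTwo}
Suppose the norm is regular and not Euclidean. In the coordinates of some basis $e_1,\dots,e_n$ of $V$,
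$$
T(p)=\tfrac12(p_1^2+\dots+p_n^2)+W(p),
$$
where $W$, $\nabla W$ and $D^2W$ vanish at $e_1$, and
\be\label{cdef}
c:=\lim_{\ell\to\infty}\int_{-\ell}^\ell\partial_2W(se_1+e_2)\,ds\ne0.
\ee
\end{lem}
\begin{proof}
For an even function $f$ on $\R^2$ which is homogeneous of degree two and smooth off the origin, set
$$
\mathcal C(f)=\int_0^\infty\big[\partial_2f(s,1)+\partial_2f(-s,1)-2\partial_2^2f(1,0)\big]\,ds.
$$
Because $\partial_2f(s,1)=s\,\partial_2f(1,1/s)$, Taylor's theorem bounds the integrand by a constant times $\|f\|_{C^4(S^1)}/(1+s^2)$. Let $l\ge2$ be even. We have $\mathcal C(r^2)=0$, and $\mathcal C(r^2\sin l\theta)=0$ by parity. Moreover,
$$
\partial_2(r^2\cos l\theta)=(1-l/2)h_{l+1}-(1+l/2)h_{l-1},
$$
so \eqref{fejer} gives $\mathcal C(r^2\cos l\theta)=\frac\pi2l(l^2-4)$. In particular $\mathcal C$ vanishes on quadratic forms.

On a plane where $T$ is not quadratic, expand $T=\sum_{l\text{ even}}T_lr^2e^{il\theta}$. After a rotation by the angle $\varphi$, the value of $\mathcal C(T)$ is
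$$
\frac\pi2\sum_l|l|(l^2-4)T_le^{il\varphi},
$$
which is not identically zero. So $\mathcal C(T)\ne0$ in some basis $e_1,e_2$ of the plane. Define $W(p)=T(p)-\frac12D^2T(e_1)p\cdot p$ on $V$. By homogeneity, $W$ and its first two derivatives vanish at $e_1$. The limit in \eqref{cdef} is then $\mathcal C(W)=\mathcal C(T)\ne0$.

Both $W$ and $\nabla W$ are $O(1/|s|)$ at $se_1+e_2$. It follows that the limit is unchanged if we add a multiple of $e_1$ to $e_2$. Positive rescalings of $e_1,e_2$ multiply it by a positive number. We may therefore make $e_1,e_2$ orthonormal for $D^2T(e_1)$ and complete them to an orthonormal basis.
\end{proof}

\section{$N$-player games}\label{NSect}

\subsection{Arbitrary norms}
A player whose cost gradient stays on a line obeys a linear equation, whatever the norm. Two such players can thus form a harmonic oscillator. We couple two oscillators, with frequencies near $1$ and $2$, weakly to a fifth player.

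\begin{prop}\label{Forced}
Suppose the norm is not Euclidean, and let $a_1,a_2$ be as in Lemma \ref{TestOne}. There are $\eps,\lambda_1,\lambda_2>0$, a vector $b\in V\setminus\{0\}$, and $2\pi$-periodic functions $\alpha_1,\alpha_2\in W^{2,\infty}(\R)$ and $w\in L^\infty(\R;V)$ of mean zero such that, almost everywhere,
\be\label{forced}
\ddot\alpha_k+\lambda_k\alpha_k+\eps^2a_k\cdot w=0\quad(k=1,2),\qquad w\in\partial T(\alpha_1a_1+\alpha_2a_2+b).
\ee
\end{prop}
\begin{proof}
All functions are $2\pi$-periodic and all integrals are over a period. For an even continuous function $p$ with values in $V$, let $\Gamma(p)$ be the set of even minimizers of
$$
\int\big(\tfrac12\|w\|^2-p\cdot w\big)\,dt
$$
among all $w\in L^2$ of mean zero. This set is convex. It is nonempty because the even part of a minimizer is a minimizer. Comparison with $0$ gives $\int\|w\|^2\le4\int\|p\|_*^2$ on $\Gamma(p)$. By the multiplier rule, each $w\in\Gamma(p)$ satisfies $w\in\partial T(p+b)$ a.e.\ for some constant $b\in V$. In particular $w$ is bounded. Since $w$ has mean zero, this $b$ minimizes $\int T(p+b)\,dt$.

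Let $p^0=a_1\cos t+a_2\cos2t$. Let $\mathcal W$ be the weakly compact convex set of functions $w=\sum_{l\ge1}w_l\cos lt$ with $\int\|w\|^2\le4\int(\|p^0\|_*+1)^2$. For $w\in\mathcal W$ and small $\eps$, the first equation in \eqref{forced} is solved by
$$
\lambda_k=k^2-\eps^2a_k\cdot w_k,\qquad\alpha_k=\cos kt+\eps^2\sum_{l\ge1,\ l\ne k}\frac{a_k\cdot w_l}{l^2-\lambda_k}\cos lt.
$$
The map $w\mapsto p_w=\alpha_1a_1+\alpha_2a_2$ is continuous from the weak topology to the uniform topology, and $p_w=p^0+O(\eps^2)$ uniformly. Hence $w\mapsto\Gamma(p_w)$ has nonempty convex values in $\mathcal W$ and a closed graph. It has a fixed point by the Fan--Glicksberg theorem \cite{Fan,Gli}, and this fixed point solves \eqref{forced}.

If $b=0$ along a sequence $\eps\to0$, then in the limit $0$ would minimize $\int T(p^0+b)\,dt$. So $b\ne0$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmOne}]
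That (i) implies (ii) is the finite action case of \cite[Theorem 1.1]{Hynd}, and (ii) clearly implies (iii). Suppose the norm is not Euclidean and take the objects of Proposition \ref{Forced}. Let $\omega_k=\sqrt{\lambda_k}$, let $\xi$ be a periodic primitive of $\eps w$, and put $\beta_k=-(\dot\alpha_k+\eps a_k\cdot\xi)/\omega_k$. Then
\be\label{firstorder}
\dot\alpha_k=-\omega_k\beta_k-\eps a_k\cdot\xi,\qquad\dot\beta_k=\omega_k\alpha_k,\qquad\dot\xi\in\partial T\big(\eps(\alpha_1a_1+\alpha_2a_2+b)\big).
\ee
Choose $e\in V$ with $\|e\|_*=1$ and $v\in\partial T(e)$, so that $e\cdot v=1$. Write $s_j=e\cdot(x_j-o)$. For $\delta>0$ and $k=1,2$ define
\begin{align*}
F_k&=\omega_ks_ks_{k+2}+\eps s_k\,a_k\cdot(x_5-o),\\
F_{k+2}&=-\omega_ks_ks_{k+2},\\
F_5&=-\eps(s_1a_1+s_2a_2+\delta b)\cdot(x_5-o).
\end{align*}
The map $x\mapsto(\nabla_jF_j(x))_j$ is affine with skew-symmetric linear part, so this game is monotone. For small $\delta$, the periodic path
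$$
u_k=o+\delta\alpha_kv,\qquad u_{k+2}=o+\delta\beta_kv,\qquad u_5=o+\delta\xi
$$
is fully mixed. It solves \eqref{interior}, by \eqref{firstorder} and the inclusion $sv\in\partial T(se)$. Its mean is a fully mixed point at which $\nabla_5F_5=-\eps\delta b\ne0$. This point is not a Nash equilibrium.
\end{proof}

\begin{rem}
The obstruction persists in the Banach space setting of \cite{Hynd}. A norm on $X^*$ that does not come from an inner product is non-Euclidean on some plane. Take every strategy set to be a triangle in this plane, which is convex and weak* compact. Steepest descent within these sets is then the case $m=3$ of \eqref{flow}.
\end{rem}

\subsection{Two-player zero-sum games}\label{TwoSect}
Let $F_1=x_1\cdot Mx_2=-F_2$. Let $\pi_V$ be the orthogonal projection onto $V$ and set $A=\pi_VM|_V$. Suppose that $A$ is invertible and that there is a fully mixed equilibrium $x^*$. Every equilibrium $x$ then satisfies $\pi_VMx_2=\pi_VM^\top x_1=0$, so $x^*$ is unique. These assumptions hold for $M=A\pi_V$ with $x^*=(o,o)$, for any invertible $A$. They also hold for all nearby matrices.

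Given an isomorphism $L:\R^n\to V$, define $p,q\in\R^n$ by
$$
Lp=-A(u_2-x_2^*),\qquad Lq=A^\top(u_1-x_1^*),
$$
and write $T$ for $T\circ L$. Wherever $T$ is differentiable, \eqref{interior} becomes
\be\label{ham}
\dot q=\Omega\nabla T(p),\qquad\dot p=-\Omega^\top\nabla T(q),\qquad\text{where }A^\top=L\Omega L^\top.
\ee
Every invertible $\Omega$ occurs. The system is Hamiltonian, with conserved energy $H=T(p)+T(q)$. Multiples of solutions are solutions, and solutions of small energy correspond to fully mixed strategies for all time.

For the rest of this section the norm is regular and not Euclidean, and $L$ is given by the basis of Lemma \ref{TestTwo}. The vector field in \eqref{ham} is Lipschitz, and it is smooth where $p\ne0$ and $q\ne0$. Since $p$ is bounded along a solution, so is $\int_0^t\nabla T(q)\,ds$. In particular,
\be\label{meanq}
\int_0^tq_2\,ds=-\int_0^t\partial_2W(q)\,ds+O(1)\qquad(t\to\infty).
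\ee
We look for solutions along which the right side grows linearly.

With $c$ from \eqref{cdef} and $\eps>0$ small, take
$$
\Omega_\eps=\diag\big(1,\,2-\tfrac{2c}{\pi}\eps,\,\tfrac12,\dots,\tfrac12\big),\qquad D=\diag\big(2,\tfrac12,\dots,\tfrac12\big),
$$
of sizes $n$ and $n-1$. A prime denotes the coordinates $2,\dots,n$. Introduce $\rho>0$, $\theta\in\R$ and $Z=(Z_2,\dots,Z_n)\in\CC^{n-1}$ by
$$
p_1+iq_1=\rho e^{i\theta},\qquad p'+iq'=\eps\rho\,e^{iD\theta}Z.
$$
Then $Z$ is a coordinate on the section $\{H=\frac12,\ \theta=\pi/4\}$. Let $\Pi(Z)$ be the next return to this section. Let $I(Z)$ be the integral of $\partial_2W(q)\,dt$ up to that return. Finally, set
$$
\mathcal U=\{Z:\re Z_2>0,\ \im Z_2>0\}.
$$

\begin{lem}\label{Return}
Let $\Omega=\Omega_\eps$. There are smooth maps $X:\mathcal U\to\CC^{n-1}$ and $Y:\mathcal U\to\R$ such that, on each compact subset of $\mathcal U$ as $\eps\to0$,
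$$
\Pi(Z)=e^{2\pi iD}\big(Z+\eps X(Z)+o(\eps)\big),\qquad I(Z)=\eps^2\big(Y(Z)+o(1)\big).
$$
The first expansion holds in every $C^k$ norm and the second holds uniformly. The return time tends to $2\pi$, and $p,q$ do not vanish before the return. At $Z=(\xi+i\eta,0,\dots,0)$,
\be\label{XY}
X_2=4ic\big[(\xi^2-\xi)+i(\eta^2-\eta)\big],\qquad Y=2c\eta^2.
\ee
\end{lem}
\begin{proof}
{\it 1. The equation for $Z$.} Put $\zeta=e^{iD\theta}Z=P+iQ$ with $P,Q$ real, and
$$
\hat p=(\eps^{-1}\cos\theta,P),\qquad\hat q=(\eps^{-1}\sin\theta,Q).
$$
Thus $p=\eps\rho\hat p$ and $q=\eps\rho\hat q$. Define
$$
\mathcal N=\nabla'W(\hat p)+i\nabla'W(\hat q),\qquad\sigma=i\eps e^{-i\theta}\big(\partial_1W(\hat p)+i\partial_1W(\hat q)\big).
$$
The system \eqref{ham} says that $\frac{d}{dt}(p+iq)=i\Omega_\eps\big(p+iq+\nabla W(p)+i\nabla W(q)\big)$. By homogeneity, $\dot\rho/\rho+i\dot\theta=i+\sigma$ and
\be\label{Zeq}
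\frac{dZ}{d\theta}=G(\theta,Z):=e^{-iD\theta}\Big[\frac{i\Omega_\eps'(\zeta+\mathcal N)-\zeta\re\sigma}{1+\im\sigma}-iD\zeta\Big].
\ee

{\it 2. Estimates.} Let $W_3$ be the cubic Taylor polynomial of $W(1,\cdot)$ at $0$, which is a homogeneous cubic. For $|s|\ge1$,
$$
W(s,P)=s^2W(1,P/s)=s^{-1}W_3(P)+s^{-2}W_4(s^{-1},P)
$$
with $W_4$ smooth. Consequently
\be\label{split}
\nabla'W(s,P)=\frac{s}{1+s^2}\nabla W_3(P)+S(s,P),
\ee
where $S$, $\partial_1W$ and all of their $P$-derivatives are $O(1/(1+s^2))$. These bounds are uniform when $P$ is bounded and $(s,P)$ stays away from the origin.

At zeros of $\cos\theta$ we have $P_2=-\re Z_2$, and at zeros of $\sin\theta$ we have $Q_2=\im Z_2$. So for $Z$ in a compact subset of $\mathcal U$, the points $\hat p,\hat q$ stay away from the origin uniformly in $\theta$ and $\eps\le1$. Let $|\cdot|_k$ be the $C^k$ norm in $Z$ on such a set. Integrals in $\theta$ will be over $[\pi/4,9\pi/4]$. For each $k$ we obtain
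$$
|\mathcal N|_k=O(1),\quad|\sigma|_k=O(\eps),\quad\int|\mathcal N|_k\,d\theta=O(\eps|\log\eps|),\quad\int|\sigma|_k\,d\theta=O(\eps^2).
$$
It follows that $\dot\theta=1+O(\eps)$ and $\int|G|_k\,d\theta=O(\eps|\log\eps|)$. Apply Gronwall's inequality to \eqref{Zeq} and its variational equations, using these bounds on a slightly larger compact set. The flow of \eqref{Zeq} differs from the identity by $O(\eps|\log\eps|)$ in every $C^k$ norm. Inserting this into the integral form of \eqref{Zeq} gives
\be\label{Pi}
e^{-2\pi iD}\Pi(Z)=Z+2\pi i(\Omega_\eps'-D)Z+iD\int e^{-iD\theta}\mathcal N(\theta,Z)\,d\theta+O(\eps^2\log^2\eps)
\ee
in every $C^k$ norm. On the level $H=\frac12$ we have $\rho=1+O(\eps^2)$, so in the same way
\be\label{Iexp}
I(Z)=\eps\int\im\mathcal N_2(\theta,Z)\,d\theta+O(\eps^3\log^2\eps).
\ee

{\it 3. The limit.} For a smooth function $\psi(\theta)$, formula \eqref{split} shows that
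$$
\frac1\eps\int\psi\,\nabla'W(\hat p)\,d\theta=\int\frac{\cos\theta}{\eps^2+\cos^2\theta}\,\psi\,\nabla W_3(P)\,d\theta+\frac1\eps\int\psi\,S(\eps^{-1}\cos\theta,P)\,d\theta.
$$
The zeros $\theta_*$ of $\cos\theta$ are interior to the interval of integration, and the kernel in the first term is odd about each of them. So that term converges to a principal value integral. In the second term substitute $\theta=\theta_*+\eps\tau$ near each zero. By dominated convergence it tends to
$$
\sum_{\theta_*}\psi(\theta_*)\int_\R S\big(s,P(\theta_*,Z)\big)\,ds.
$$
The same reasoning applies after differentiating in $Z$, so both limits hold in every $C^k$ norm. The terms with $\hat q$ are treated identically. Together with \eqref{Pi} and \eqref{Iexp}, this defines $X$ and $Y$ and proves the expansions.

Now let $Z=(\xi+i\eta,0,\dots,0)$, and let $\psi$ be $1$ or $e^{-2i\theta}$. Then $\psi$, $P$ and $Q$ are $\pi$-periodic, while $\cos\theta$ and $\sin\theta$ change sign under $\theta\mapsto\theta+\pi$. So the principal value terms vanish. By \eqref{cdef} and homogeneity,
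$$
\int_\R S_2\big(s,(P_2,0,\dots,0)\big)\,ds=cP_2|P_2|.
$$
At both zeros of $\cos\theta$ we have $P_2=-\xi$ and $e^{-2i\theta}=-1$. At both zeros of $\sin\theta$ we have $Q_2=\eta$ and $e^{-2i\theta}=1$. Therefore $Y=2c\eta^2$ and
$$
X_2=-4ic(\xi+i\eta)+2i\,(2c\xi^2+2ic\eta^2),
$$
which is \eqref{XY}.
\end{proof}

We will use Moser's small twist theorem \cite{Moser} in the following form. Let $\nu\in C^\infty([h_0,h_1])$ have nonvanishing derivative. There are $k$ and $\kappa>0$ such that the following holds for all $\eps\in(0,1]$. Suppose that a smooth map
\be\label{twist}
(\varphi,h)\mapsto\big(\varphi+\eps\nu(h)+\eps f_1(\varphi,h),\ h+\eps f_2(\varphi,h)\big)
\ee
on the annulus $(\R/2\pi\mathbb Z)\times[h_0,h_1]$ satisfies $\|f_1\|_{C^k}+\|f_2\|_{C^k}<\kappa$, and that every simple closed curve around the annulus meets its image. Then some simple closed curve around the annulus is invariant.

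\begin{proof}[Proof of Theorem \ref{ThmTwo}]
The orbit segments in Lemma \ref{Return} stay where the vector field is smooth, and they cross the section transversally. So once $\eps$ and a compact subset of $\mathcal U$ are fixed, $\Pi$ and $I$ depend smoothly on $(\Omega,Z)$ for all matrices $\Omega$ near $\Omega_\eps$. We prove both assertions for such $\Omega$. This gives an open set of matrices $M$.

(i) The fixed points of $\Pi$ are the zeros of
$$
\big(\eps^{-1}(\Pi_2-Z_2),\ \Pi_3-Z_3,\ \dots,\ \Pi_n-Z_n\big).
$$
For $\Omega=\Omega_\eps$ this map converges in $C^1$ to $(X_2,-2Z_3,\dots,-2Z_n)$. By \eqref{XY}, the limit has a nondegenerate zero at $(1+i,0,\dots,0)$, and $Y=2c\ne0$ there. So for small fixed $\eps$ and all $\Omega$ near $\Omega_\eps$, the map $\Pi$ has a fixed point at which $I\ne0$. The corresponding solution is periodic, and $q_2$ has nonzero mean by \eqref{meanq}. Its small multiples give the required solutions of \eqref{flow}.

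(ii) Now $n=2$, and $\mathcal U$ is the open quadrant. By \eqref{XY}, $X$ is a nonzero multiple of the Hamiltonian vector field of
$$
K(\xi,\eta)=\tfrac13(\xi^3+\eta^3)-\tfrac12(\xi^2+\eta^2).
$$
The only critical point of $K$ in $\mathcal U$ is the minimum $K(1,1)=-\frac13$, and $K\ge-\frac16$ on $\partial\mathcal U$. For $-\frac13<h<-\frac16$, the set $\{K=h\}\cap\mathcal U$ is a closed orbit of $X$ around $(1,1)$. As $h\to-\frac16$ these orbits pass arbitrarily close to the rest point $(1,0)$, so their periods tend to infinity. Their frequency $\nu(h)$ is therefore not constant, and $\nu'\ne0$ on some interval $[h_0,h_1]\subset(-\frac13,-\frac16)$.

On this annulus use the coordinates $h=K$ and an angle $\varphi$ proportional to time along the orbits of $X$. By Lemma \ref{Return}, $\Pi$ has the form \eqref{twist} with $f_1,f_2\to0$ in every $C^k$ norm. Fix a small $\eps$, and then take $\Omega$ near $\Omega_\eps$. Moser's smallness condition holds, and $I/c$ has a positive lower bound on the disk $\{K\le h_1\}\cap\mathcal U$.

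As the return map of a Hamiltonian flow to a transversal section, $\Pi$ embeds this disk and preserves a smooth area form. It is also close to the identity. A simple closed curve around the annulus and its image thus bound disks of equal area which both contain $(1,1)$, so the two curves meet. Moser's theorem now gives an invariant curve, and the open disk $\mathcal D$ that it bounds is invariant.

Along a solution that starts in $\mathcal D$, the return times are bounded and $I/c$ is bounded below at every return. By \eqref{meanq},
$$
\limsup_{t\to\infty}\frac1{ct}\int_0^tq_2\,ds<0.
$$
The points of these solutions at positive times, together with their positive multiples, form a nonempty open cone in $\R^4$. Solutions of small energy stay in a compact set of fully mixed strategies, where \eqref{flow} is a Lipschitz differential equation. So the points of the cone near the origin give the required initial strategies.
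\end{proof}

\section{Symmetric games}\label{SymSect}
In this section the norm is regular. There is now a single population, so no auxiliary players are available. In exchange, $g$ may be nonlinear. We will construct the periodic orbit first and the game afterwards.

\subsection{Monotonicity along a closed curve}
Sallee \cite{Sallee} showed that a closed space curve can be rearranged into a convex plane curve without shortening any chord. Infinitesimal motions that lengthen chords also underlie \cite{CDR}. We need a quantitative infinitesimal statement of this type for the graph of a function over a convex curve.

\begin{lem}\label{Flex}
Let $\mathcal O=-\mathcal O\subset\R^2$ be a bounded convex domain whose boundary is smooth and positively curved, with unit tangent $\mathbf t$. Let $\chi$ be a smooth odd function on $\partial\mathcal O$ which is not the restriction of a linear function. There are a smooth odd map $U:\partial\mathcal O\to\R^2$ and $c_0>0$ such that $\partial_{\mathbf t}U\cdot\mathbf t=(\partial_{\mathbf t}\chi)^2$ and
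$$
(U(x)-U(x'))\cdot(x-x')-(\chi(x)-\chi(x'))^2\ge c_0|x-x'|^4\qquad(x,x'\in\partial\mathcal O).
$$
\end{lem}
\begin{proof}
Let $f$ be the harmonic extension of $\chi$, and let $\phi$ solve
$$
\Delta\phi=2\det D^2f=-|D^2f|^2\ \text{ in }\mathcal O,\qquad\phi=0\ \text{ on }\partial\mathcal O.
$$
Both functions are smooth up to the boundary, $f$ is odd and $\phi$ is even. Since $D^2f\not\equiv0$, Hopf's lemma shows that $\phi$ is at least a positive multiple of the distance to $\partial\mathcal O$.

The even matrix field $\Sigma=\nabla f\otimes\nabla f+\phi\,\mathrm{Id}$ satisfies the Saint-Venant compatibility condition
$$
\partial_2^2\Sigma_{11}+\partial_1^2\Sigma_{22}-2\partial_1\partial_2\Sigma_{12}=-2\det D^2f+\Delta\phi=0.
$$
As $\mathcal O$ is convex, $\Sigma=\frac12(DU+DU^\top)$ for a smooth map $U$ on $\overline{\mathcal O}$, which we may replace by its odd part. The tangential identity follows from $\phi=0$ on $\partial\mathcal O$.

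Let $d=x-x'$ and $x_s=x'+sd$. By Jensen's inequality,
\begin{align*}
(U(x)-U(x'))\cdot d&=\int_0^1\big[(\nabla f(x_s)\cdot d)^2+\phi(x_s)|d|^2\big]ds\\
&\ge(\chi(x)-\chi(x'))^2+|d|^2\int_0^1\phi(x_s)\,ds.
\end{align*}
Because the curvature is positive, the distance from the middle half of the chord to $\partial\mathcal O$ is at least a constant times $|d|^2$. The inequality follows.
\end{proof}

We call a function $f$ {\it antiperiodic} if $f(t+\tau)=-f(t)$, where $\tau>0$ will be fixed below. Such a function has mean zero and has exactly one antiperiodic primitive. We write $[f]=f(t)-f(s)$.

\begin{prop}\label{Curve}
Suppose $n\ge3$ and the norm is not Euclidean. There are $c_1>0$ and smooth antiperiodic curves $y,w$ in $V$ such that $\|w\|_*=1$, $\dot y=\nabla T(w)$ and
\be\label{quartic}
-[w]\cdot[y]\ge c_1\big(|[y]|+|[w]|\big)^4\qquad\text{for all }s,t.
\ee
\end{prop}
\begin{proof}
{\it 1. A nonplanar orbit.} Let $E\subset V$ be a plane, with orthogonal projection $\pi_E$. Suppose $\nabla T(E)$ lies in a plane $E'$. Convexity gives $T(p+z)\ge T(p)$ for $p\in E$ and $z\perp E'$, so there is a projection of norm one onto $E$. By the Blaschke--Kakutani theorem, we can therefore choose $E$ so that $\nabla T(E)$ lies in no plane. There is then a unit vector $e\perp E$ such that $e\cdot\nabla T(p)$ is not a linear function of $\pi_E\nabla T(p)$ for $p\in E$.

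Let $R$ be the skew-symmetric map which rotates $E$ by a right angle and vanishes on $E^\perp$. The field $R\nabla T$ is odd, nonzero and tangent along the curve $E\cap\{T=\frac12\}$. Let $w_0$ solve $\dot w_0=R\nabla T(w_0)$ on this curve, with least period $2\tau$. It is antiperiodic. Put $v_0=\nabla T(w_0)$ and let $y_0$ be the antiperiodic primitive of $v_0$. Then
$$
w_0=Ry_0,\qquad[w_0]\cdot[y_0]=0.
$$
The curve $\gamma=\pi_Ey_0=-Rw_0$ bounds a domain as in Lemma \ref{Flex}. By the choice of $e$, the function $\chi=e\cdot y_0$ is not linear in $\gamma$. Let $U$ be given by that lemma and put $\xi=U(\gamma)-\chi e$. Then $\xi$ is antiperiodic and
\be\label{flexprop}
\dot\xi\cdot v_0=0,\qquad[\xi]\cdot[y_0]\ge c_2\,d(s,t)^4,
\ee
where $c_2>0$ and $d$ is the distance in $\R/2\tau\mathbb Z$.

{\it 2. A first variation.} Call a smooth antiperiodic curve $z$ admissible if $z\cdot v_0=0$. For such $z$, let $y_z$ be the antiperiodic primitive of $D^2T(w_0)z$ and set $\mathcal Lz=z-Ry_z$. Since $Rv_0=\dot w_0$ and $\dot v_0=D^2T(w_0)\dot w_0$,
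\be\label{tangent}
\frac{d}{dt}(\mathcal Lz)\cdot v_0=-z\cdot\dot v_0+D^2T(w_0)z\cdot\dot w_0=0.
\ee
We claim that there are an admissible $w_1$ and a constant $\kappa$ with
\be\label{solveL}
\mathcal Lw_1=-\xi+\kappa w_0.
\ee
The curve $z=\chi\,(e-(e\cdot v_0)w_0)$ is admissible because $w_0\cdot v_0=1$. The curve $\mathcal Lz+\xi$ lies in $E$, and its derivative is orthogonal to $v_0$ by \eqref{flexprop} and \eqref{tangent}. That derivative therefore equals $\psi\dot w_0$ for a smooth $\tau$-periodic function $\psi$. Let $\kappa$ be the mean of $\psi$, and let $\vartheta$ be a $\tau$-periodic primitive of $\kappa-\psi$. The curve $\vartheta\dot w_0$ is admissible. Because $\ddot w_0=RD^2T(w_0)\dot w_0$, we have $\frac d{dt}\mathcal L(\vartheta\dot w_0)=\dot\vartheta\dot w_0$. For $w_1=z+\vartheta\dot w_0$, the two sides of \eqref{solveL} are thus antiperiodic and have the same derivative. This proves the claim.

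{\it 3. The perturbed curve.} For small $\eps$ let
$$
w^\eps=\frac{w_0+\eps w_1}{\|w_0+\eps w_1\|_*},
$$
let $y^\eps$ be the antiperiodic primitive of $\nabla T(w^\eps)$, and set $\Phi_\eps(s,t)=-[w^\eps]\cdot[y^\eps]$. This function is smooth in $(\eps,s,t)$, and $\Phi_0=0$. Admissibility gives $\partial_\eps w^\eps=w_1$ at $\eps=0$. By \eqref{solveL},
$$
\partial_\eps\Phi_\eps\big|_{\eps=0}=-[w_1]\cdot[y_0]-R[y_0]\cdot[y_{w_1}]=-[\mathcal Lw_1]\cdot[y_0]=[\xi]\cdot[y_0].
$$
For every $\eps$, the function $\Phi_\eps(t-h,t+h)$ is even in $h$ and vanishes at $h=0$. Its $h^2$ coefficient is $-4\dot w^\eps\cdot\dot y^\eps=-4\frac d{dt}T(w^\eps)=0$. Hence $|\partial_\eps^2\Phi_\eps|\le C\,d(s,t)^4$, and \eqref{flexprop} yields
$$
\Phi_\eps\ge(c_2\eps-C\eps^2)\,d(s,t)^4.
$$
Fix a small $\eps>0$. Since $y^\eps$ and $w^\eps$ are Lipschitz, \eqref{quartic} follows.
\end{proof}

A maximal monotone extension of these data might be discontinuous. To obtain a continuous one we combine Minty's parametrization \cite{Minty} with an extension that preserves a modulus of continuity, in the spirit of Gr\"unbaum and Zarantonello \cite{GZ}.

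\begin{lem}\label{Extend}
Let $\mathcal G\subset V\times V$ be nonempty. Suppose there is $c_3>0$ such that
$$
(z-z')\cdot(y-y')\ge c_3\big(|y-y'|+|z-z'|\big)^4
$$
for all $(y,z),(y',z')\in\mathcal G$. Then $\mathcal G$ lies in the graph of a continuous, strictly monotone map $g:V\to V$.
\end{lem}
\begin{proof}
Put $\beta(r)=(1-e^{-8c_3r})/(8c_3)$, so that $r-4c_3r^2\le\beta(r)<r$ for $r>0$. By the hypothesis, the rule $\Psi(y+z)=y-z$ for $(y,z)\in\mathcal G$ is well defined and satisfies
\be\label{modulus}
|\Psi(x)-\Psi(x')|^2\le\beta(|x-x'|^2).
\ee
Gaussian kernels are positive definite, so there is a map $\iota$ from $V$ into a Hilbert space with $|\iota x-\iota x'|^2=\beta(|x-x'|^2)$. By Kirszbraun's theorem, the $1$-Lipschitz map $\Psi\circ\iota^{-1}$ has a $1$-Lipschitz extension to that Hilbert space. Thus $\Psi$ extends to all of $V$ with \eqref{modulus}.

The extension is bounded and strictly decreases distances. So $x\mapsto(x+\Psi(x))/2$ is continuous, injective and proper, and it is onto by Brouwer's theorem. It is therefore a homeomorphism of $V$. The formula
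$$
g\Big(\frac{x+\Psi(x)}2\Big)=\frac{x-\Psi(x)}2
$$
defines a continuous map whose graph contains $\mathcal G$. If $y\ne y'$ correspond to $x,x'$, then
$$
4(g(y)-g(y'))\cdot(y-y')=|x-x'|^2-|\Psi(x)-\Psi(x')|^2>0.
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmThree}(i)]
Take $y,w$ from Proposition \ref{Curve}. Setting $s=t+\tau$ in \eqref{quartic} shows that $-w\cdot y$ has a positive lower bound. The same is then true of $(-w-b)\cdot y$ for some small $b\in V\setminus\{0\}$. So the compact set
$$
\mathcal G=\{(y(t),-w(t)):t\in\R\}\cup\{(0,b)\}
$$
satisfies the hypothesis of Lemma \ref{Extend}. Let $g_0$ be the resulting map, and put $g(x)=\delta g_0((x-o)/\delta)$ for $x\in\Delta_m$.

For small $\delta>0$ the path $u=o+\delta y$ is fully mixed, and $\Jay\dot u=\delta w=-g(u)$. So $u$ is a periodic solution of \eqref{mfflow}. Its mean is $o$, which is not an equilibrium because $g(o)=\delta b\in V\setminus\{0\}$.
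\end{proof}

\subsection{Three actions}
When $V$ is a plane, the flow decreases the distance to each equilibrium in a different norm. This is the antinorm of planar convex geometry \cite{MS}.

\begin{proof}[Proof of Theorem \ref{ThmThree}(ii)]
Let $R$ rotate $V$ counterclockwise by a right angle, and write $a\wedge b=Ra\cdot b$. The map $\nabla T$ induces an orientation preserving diffeomorphism of the circle of directions which commutes with the antipodal map. By homogeneity, there is $c_4>0$ such that
\be\label{wedge}
\nabla T(a)\wedge\nabla T(b)\ge c_4\,a\wedge b\qquad\text{whenever }a\wedge b\ge0.
\ee
For $x\in\Delta_m$ let
$$
Bx=\{z\in V:(g(x)-z)\cdot(x'-x)\ge0\text{ for all }x'\in\Delta_m\}.
$$
The operator $B$ is monotone, with convex values and a closed graph. Its zeros are the equilibria, and they exist by Brouwer's theorem.

Let $u$ be a solution. Then $\dot u=-\nabla T(z)$ with $z(t)\in Bu(t)$ a.e. Taking $x'=u(t\pm h)$ and letting $h\to0$ gives $\|\dot u\|^2=-z\cdot\dot u=-g(u)\cdot\dot u$. So $\dot u$ and $z$ are bounded. Let $x^*$ be an equilibrium and put $y=u-x^*$. Monotonicity gives $z\wedge Ry=z\cdot y\ge0$, so by \eqref{wedge}
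\be\label{lyap}
\frac d{dt}T(Ry)=-\nabla T(z)\wedge\nabla T(Ry)\le-c_4\,z\cdot y\le0.
\ee
If some limit point of $u$ is an equilibrium, \eqref{lyap} shows that $u$ converges to it, and we are done.

Suppose no limit point is an equilibrium, and fix $x^*$. Then $T(Ry)$ decreases to some $r>0$. The limit points of $y$ form a compact connected subset $\Gamma_0$ of the curve $\Gamma=\{\eta:T(R\eta)=r\}$. Write $z=\lambda Ry+\mu y$. The functions $\lambda,\mu$ are bounded, and $0\le\mu\in L^1(0,\infty)$ by \eqref{lyap}. The polar angle $\theta$ of $y$ satisfies
\be\label{angle}
\dot\theta=-\frac{Ry\cdot\nabla T(z)}{|y|^2}=-\frac{2\lambda T(Ry)}{|y|^2}+O(\mu).
\ee

Consider the compact set
$$
\Lambda=\{(\eta,\ell):\eta\in\Gamma_0,\ |\ell|\le\|\lambda\|_{L^\infty},\ \ell R\eta\in B(x^*+\eta)\}.
$$
Since $B$ has a closed graph and $\mu$ is integrable, we have the following property:
\be\label{near}
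\text{$(y(t),\lambda(t))$ spends only finite time outside any neighborhood of $\Lambda$.}
\ee
The Lipschitz path $y$ spends infinite time in every neighborhood of each point of $\Gamma_0$. So $\Lambda$ projects onto $\Gamma_0$. The fibers of this projection are intervals that do not contain $0$. As $\Gamma_0$ is connected, $\ell$ has one sign on $\Lambda$ and is bounded away from zero there. By \eqref{angle} and \eqref{near}, $|\theta|\to\infty$. Thus $\Gamma_0=\Gamma$.

For two points of $\Lambda$, monotonicity gives
$$
0\le(\ell R\eta-\ell'R\eta')\cdot(\eta-\eta')=(\ell'-\ell)\,\eta\wedge\eta'.
$$
So $\ell$ cannot decrease when $\eta$ advances counterclockwise by an angle in $(0,\pi)$. Any point of $\Lambda$ can be reached from any other by finitely many such steps. Hence $\ell$ equals a constant $\ell_0\ne0$ on $\Lambda$, and $\frac1t\int_0^t|\lambda-\ell_0|\,ds\to0$ by \eqref{near}.

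Let $\eta(\theta)$ be the point of $\Gamma$ with polar angle $\theta$. Since $\eta(\theta+\pi)=-\eta(\theta)$, the function $|\eta|^2\eta$ has a bounded primitive $\Theta$. We have $y(t)-\eta(\theta(t))\to0$, so \eqref{angle} gives
$$
\Theta(\theta(t))-\Theta(\theta(0))=-2r\ell_0\int_0^ty\,ds+o(t).
$$
The left side is bounded. Therefore $\bar u(t)\to x^*$.
\end{proof}

\appendix
\section{An explicit example}
Let $m=3$ and $\|v\|=\frac12\sum_i|v_i|$, so that $\|p\|_*=\max_ip_i-\min_ip_i$. Other normalizations of the total variation norm only rescale time. Consider the zero-sum game with matrix
$$
M=\frac1{18}\begin{pmatrix}11&-7&-4\\-7&11&-4\\-4&-4&8\end{pmatrix}.
$$
Its unique Nash equilibrium is $(o,o)$. We exhibit a periodic solution with a different mean.

\medskip
{\bf The equations}. In Section \ref{TwoSect} take $L(a,b)=\frac a2(1,-1,0)+\frac b3(1,1,-2)$. Then
$$
\Omega=\diag(2,1),\qquad\|(a,b)\|_*=\max\{|a|,\ |a|/2+|b|\}.
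$$
While $0<p_1<2p_2$, the first equation of \eqref{ham} is $\dot q=\|p\|_*(1,1)$. The second equation is
$$
\dot p=\|q\|_*(1,1),\qquad\dot p=\|q\|_*(-1,1),\qquad\dot p=\|q\|_*(-2,0)
$$
in the sectors $2q_2<q_1<0$, $\;0<q_1<-2q_2$ and $2|q_2|<q_1$, respectively. On the level $2H=297$ write
$$
(\|p\|_*,\|q\|_*)=\sqrt{297}\,(\sin\vartheta,\cos\vartheta).
$$
Then $\dot\vartheta=\frac32,\ \frac12,\ -1$ in the three sectors.

\medskip
{\bf A periodic solution}. These equations carry $(p,q)$ along straight segments through the following four states, with one sector for each step.
$$
\begin{array}{c|c|c|c}
p&q&\|p\|_*&\|q\|_*\\\hline
(0,0)&(2\sqrt{13}-2\sqrt{33},\,-\sqrt{13}-2\sqrt{33})&0&3\sqrt{33}\\
\sqrt5\,(4,4)&\sqrt{13}\,(0,-3)&6\sqrt5&3\sqrt{13}\\
\sqrt5\,(2,6)&\sqrt{13}\,(2,-1)&7\sqrt5&2\sqrt{13}\\
\sqrt5\,(0,6)&\sqrt{13}\,(3,0)&6\sqrt5&3\sqrt{13}
\end{array}
$$
The steps last $\frac23\alpha$, $2\beta$ and $\beta$, where $\alpha=\arctan\sqrt{20/13}$ and $\beta=\arcsin(\sqrt{65}/33)$.

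The system is reversible under the two commuting involutions
$$
(p,q)\mapsto(-p,q),\qquad(p_1,p_2,q_1,q_2)\mapsto(-p_1,p_2,q_1,-q_2).
$$
They fix the first and last states, respectively. So the arc extends by reflection to a periodic solution, of which it is one quarter. The function $T$ is differentiable at $p(t)$ and $q(t)$ for all but finitely many times in a period, so the example does not depend on a rule for breaking ties.

\medskip
{\bf The mean}. Both involutions preserve $q_1$. On the three steps, $q_1$ equals
$$
\tfrac23\big(3\sqrt{13}-\|q\|_*\big),\qquad2\big(3\sqrt{13}-\|q\|_*\big),\qquad\|q\|_*.
$$
The increments of $p$ show that the integrals of $\|q\|_*$ over these steps are $4\sqrt5$, $2\sqrt5$ and $\sqrt5$. The integral of $q_1$ over a quarter period is therefore
$$
3\sqrt{13}\Big(\frac49\alpha+4\beta\Big)-\frac{17}3\sqrt5.
$$
Since $\alpha>\pi/4$ and $\beta>\sqrt{65}/33$, the first term exceeds $14$, while the second is less than $13$. So $q_1$ has positive mean. Every sufficiently small positive multiple of this solution gives a fully mixed periodic solution of \eqref{flow} whose Ces\`aro mean converges to a point other than the Nash equilibrium.

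\end{document}
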